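# On the Least Median Square Problem for Many Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact computation of the least median-of-squares (LMS) regression estimator, and its analogues for other quantiles, in any fixed dimension d ≥ 2. For n points in R^d and a parameter k, the task is to find the slab of least vertical height that contains k of the points. The best known algorithms spend order n^d time on each k, and order n^{d+1} time on all of them. We compute the optimal slabs for all k in O(n^{d+1−δ}) time, where δ > 0 depends only on d. The same bound holds for slabs of least Euclidean width. For height, we also handle any s consecutive values of k in O(n^d s^{1−δ}) time, provided that s exceeds a fixed power of log n. The algorithms run on the real RAM and are always correct, and the bounds are on expected time. They use a recent theorem of Alman and Vassilevska Williams on thin matrix products. We do not improve the bound for a single k.

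## 1 Introduction

A least-squares fit can be ruined by one bad observation. Robust regression guards against this by letting the fit ignore part of the data. The standard example is the least median-of-squares (LMS) estimator of Rousseeuw [Rou84], which tolerates the corruption of almost half of the observations.

Formally, let P be a set of n points (x_i, y_i) in R^{d−1} × R, and let d+1 ≤ k ≤ n. The *least quantile-of-squares estimator* is the affine function f that minimizes the kth smallest of the values (y_i − f(x_i))². LMS is the case k ≈ n/2. The graph of f bisects a slab of least vertical height that contains k points. After dualizing, we are given n hyperplanes and seek the shortest vertical segment that meets k of them. One may also measure a slab by its Euclidean width.

The right k depends on the number of outliers, which is rarely known. Adaptive estimators, such as that of Lee, Meer, and Park [LMP98], therefore compare the fits for many values of k.

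For one k, Edelsbrunner and Souvaine [ES90] solved the planar problem in O(n²) time. Erickson, Har-Peled, and Mount [EHM06] gave randomized O(n^d log n) time algorithms for both height and width in R^d. Bernholt [Ber05] later computed the LMS estimator in O(n^d) randomized time. Linear programming with violations [Mat95, Cha05] is faster only when n−k is small. For s values of k, these results give at best O(s n^d) time in general. For all k, one can instead construct an arrangement in R^{d+1} in O(n^{d+1}) time [EOS86]. We know of no earlier polynomial improvement on these bounds for any d ≥ 2.

Erickson et al. also showed that one quantile needs Ω(min{k, n−k}^d) time if affine degeneracy testing needs Ω(n^d) time. Under that conjecture, a linear number of quantiles each cost Ω(n^d) on their own.

In this paper we show that these costs do not add up. For each fixed d ≥ 2 there are constants δ > 0 and c for which we obtain the following expected running times, with no general position assumption on the input.

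- The slabs of least height for all k, and those of least width, can be found in O(n^{d+1−δ}) time (Theorems 3.4 and 3.5). This is O(n^{d−δ}) per quantile.
- The slabs of least height for any s ≥ log^c n consecutive values of k can be found in O(n^d s^{1−δ}) time (Theorem 4.1).

The constant δ is very small, and we do not compute it. We make no claim of an improvement for a single k.

For points on a line, the problem for all k is equivalent to (min,+)-convolution [CMWW19]. Alman and Vassilevska Williams [AV26] recently gave the first truly subquadratic algorithm for that problem. Their result does not directly help in R^d. Each slope gives a convolution, but there are up to n^{d+1} candidate slopes, and we can afford only about n^{d−1} convolutions. Our main step is to divide the space of slopes into about n^{d−1} regions, so that almost all candidates can be handled by a few *nonlinear* convolutions per region.

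The regions come from Guth's polynomial partitioning theorem [Gut15], applied to small samples as in Agarwal, Aronov, Ezra, and Zahl [AAEZ21]. For the nonlinear convolutions we combine [AV26] with three older ideas. Finding minima by counting the elements below a pivot is taken from Chan, Vassilevska Williams, and Xu [CVX22]. Turning most comparisons into a matrix product and treating the rest directly goes back to Matoušek [Mat91] and, for geometric data, to Chan [Cha10]. Witnesses are isolated by random sampling, as in Seidel [Sei95].

Section 2 fixes notation and states the results we use. Section 3 gives the algorithms for all quantiles, and Section 4 treats a range of quantiles. The convolution lemma is proved in the appendix.

## 2 Nomenclature and Notation

The last coordinate direction of R^d is *vertical*. A *slab* is the closed region between two parallel hyperplanes. Its *height* is their vertical distance and its *width* is their Euclidean distance. The *shortest* and *narrowest* slabs minimize these quantities. The notation Õ hides polylogarithmic factors.

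We identify a non-vertical hyperplane with an affine function h on R^{d−1}. The point (x_i, y_i) is dual to h_i(x) = y_i − x_i·x. A vertical segment is a point z = (x,u,v) of R^{d+1} with u ≤ v. It has length v−u, and it meets h if u ≤ h(x) ≤ v. Its dual slab has height v−u and width (v−u)/√(1+|x|²). For a set H of hyperplanes, ℓ_H(k) is the least length of a vertical segment that meets at least k of them.

Let U and V be sets of affine functions. They define the *constraints* u ≤ h(x) for h ∈ U, and h(x) ≤ v for h ∈ V. The *depth* of z ∈ R^{d+1} is the number of constraints it satisfies. We write Arr(U,V) for the arrangement of the hyperplanes bounding the constraints. An arrangement is *simple* if hyperplanes with a common point always have linearly independent normals. If U = V = H, |H| = n and k ≥ 1, then z has depth at least n+k exactly when it is a segment meeting at least k hyperplanes.

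We use the real RAM, with the usual operations on O(log n)-bit integers. A set or function has *constant complexity* if it is defined by a first-order formula over the reals of constant size, with integer coefficients and O(1) real parameters. By quantifier elimination, such a formula reduces to O(1) polynomial sign tests. For the family of sets defined by one formula, there are constant-size formulas that number the connected components of each member and choose a point in each [BCR98].

We perturb with positive infinitesimals, each infinitely smaller than those introduced before it. Every test will involve O(1) of them, so it takes constant time. Only finitely many different tests can arise for a given input. In proofs we may therefore regard the infinitesimals as sufficiently small reals, algebraically independent over the field generated by the input.

We use the following known results.

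**(F1) Polynomial partitions [Gut15].** For any finite set of j-flats in R^e, with j < e, and any integer ρ ≥ 1, there is a nonzero polynomial Q of degree at most ρ such that each connected component of {Q ≠ 0} meets an O(ρ^{j−e}) fraction of the flats. Also, for any Q of degree at most ρ and any j ≤ e, a j-flat meets O(ρ^j) components of {Q ≠ 0} [War68]. The constants depend only on e.

**(F2) Cylindrical decomposition [Col75, BPR06].** Given t polynomials of constant degree on R^e, we can partition R^e into O(t^κ) connected cells in O(t^κ) time, so that every polynomial has constant sign on every cell. Each cell has constant complexity and is defined from O(1) of the polynomials. The exponent κ depends only on e, and not on the degree.

**(F3) Counting [Cla87].** For fixed ε > 0, we can preprocess n hyperplanes in R^d in O(n^{d+ε}) expected time, so that those above, through, and below a query point can be counted in O(log n) time. Each test in this structure involves O(1) hyperplanes.

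**(F4) Zones [ESS93].** In an arrangement of r hyperplanes in R^{d+1}, the cells that meet one further hyperplane have total complexity O(r^d).

**(F5) Thin matrix products [AV26, Theorem 3].** For every q > 0 there is a γ > 0 with the following property. Let X be an N×D matrix and Y a D×N matrix, with D ≤ N^{0.1} and integer entries of absolute value N^{O(1)}. After O(N²/D^γ) preprocessing time, any entry of XY can be computed in O(D^q) time.

## 3 Exact Algorithms

We need the following lemma, which is proved in the appendix.

**Lemma 3.1** *For every e there is a δ₀ ∈ (0, 1/2] with the following property. Suppose we are given two lists of at most m items, where an item is a point of R^e with an integer label in [0,m]. Let ψ: R^e × R^e → R ∪ {∞} have constant complexity. In O(m^{2−δ₀}) expected time we can find, for every j, a pair of items, one from each list, that minimizes ψ among the pairs with label sum j, whenever this minimum is finite.*

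The complexity of ψ affects only the hidden constant. This independence of δ₀ from ψ is essential below.

### 3.1 Vertices of Every Depth

**Theorem 3.2** *For every d ≥ 2 there is a δ₁ > 0 with the following property. Let U and V be sets of at most n affine functions on R^{d−1} such that Arr(U,V) is simple. Let φ: R^{d+1} → R ∪ {∞} have constant complexity. In O(n^{d+1−δ₁}) expected time we can find, for every j, a vertex of depth j that minimizes φ, whenever this minimum is finite.*

**Proof:** Take δ₀ from Lemma 3.1 with e = d²+d, and put

θ = δ₀/d, ε = θ/8, R = n^{1+θ}.

The tight constraints at a vertex form nonempty sets A ⊆ U and B ⊆ V with |A|+|B| = d+1. We treat each of the d choices of (a,b) = (|A|,|B|) separately. We keep a table of the best vertex found so far at each depth.

Build the structure (F3) for U and for V. To *examine* a pair (A,B) is to compute its vertex, if it has one, find its depth, and update the table. This takes O(log n) time.

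*Flats and walls.* For A ⊆ U, let F_A ⊆ R^{d−1} be the flat on which the functions in A agree, and let h_A be their common value there. Let 𝒜 be the family of a-subsets A with F_A ≠ ∅. By simplicity, these flats have dimension d−a = b−1.

The *walls* of A are the nonempty flats F_{A∪{h}} with h ∈ U∖A. They have dimension b−2, and there are none if b = 1. The function

λ_A(x) = |{h ∈ U : h(x) ≥ h_A(x)}|

is constant on every connected subset of F_A that avoids the walls.

Define ℬ, the flats F_B of dimension a−1, their walls, and λ_B in the same way from V, with the inequality reversed. A pair (A,B) determines a vertex exactly when F_A ∩ F_B is a single point x_{AB}. The depth of this vertex is λ_A(x_{AB}) + λ_B(x_{AB}). By simplicity, x_{AB} lies on no wall of A or B.

*Shifting.* Give each A ∈ 𝒜 its own vector ξ_A of d−1 new infinitesimals. Translate F_A, its walls, and λ_A by ξ_A. Do the same for ℬ. From now on the flats, walls, and functions λ are the translated ones.

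Suppose (A,B) determines a vertex. The translated flats meet in a single point x′_{AB}, infinitesimally close to x_{AB}. Since x_{AB} was on no wall, the depth of the original vertex equals

λ_A(x′_{AB}) + λ_B(x′_{AB}). (1)

The point x′_{AB} is an affine function of (ξ_A, ξ_B). This function is onto R^{d−1}, as one sees by setting ξ_A = ξ_B. Hence

Q(x′_{AB}) ≠ 0 (2)

for every nonzero polynomial Q whose coefficients are algebraic over the input and the shifts other than ξ_A and ξ_B.

*The tree.* Let ρ be a large constant. We build a tree with L = ⌈log_ρ R⌉ levels below the root. Each node w has a region τ_w and families 𝒜_w and ℬ_w. At the root these are R^{d−1}, 𝒜, and ℬ.

At an internal node w, draw a constant-size random subset of each family, taking the whole family if it is small. Examine every pair in 𝒜_w × ℬ_w that has a sampled member. Apply (F1) to the flats of each sample, using the polynomial 1 if the flats are all of R^{d−1}. Let Q_w be the product of the two polynomials. We choose Q_w by a fixed formula from the sampled flats, so its coefficients are algebraic over their data.

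Create a child w′ for each component ω of {Q_w ≠ 0}. Its region is τ_w ∩ ω. Its families consist of the unsampled members of 𝒜_w and ℬ_w whose flats meet ω. We resample until all children satisfy

|𝒜_{w′}| ≤ Cρ^{1−a}|𝒜_w| and |ℬ_{w′}| ≤ Cρ^{1−b}|ℬ_w|, (3)

where C ≥ 2 depends only on d.

To see that O(1) trials are expected, consider the ranges "flats that meet a given component of {Q ≠ 0}", where deg Q ≤ 2ρ. They form a semialgebraic family, so their VC-dimension is finite. With probability at least 1/2, both constant-size samples estimate the fraction of flats in every range to within ρ^{1−d} [VC71]. Then (F1) gives (3).

Say that a flat *reaches* a node if it meets each component ω on the path to that node. A flat that meets τ_w certainly reaches w. Enlarging C if necessary, a j-flat reaches at most Cρ^j children of any node. Choose ρ so large that C^L = O(n^ε). We obtain two bounds.

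(i) A j-flat reaches O(n^ε R^j) nodes. In particular, the tree has O(n^ε R^{d−1}) nodes.

(ii) At a leaf, |𝒜_w| = O(n^{a+ε}R^{1−a}) and |ℬ_w| = O(n^{b+ε}R^{1−b}). Both are O(n^{1+ε}).

*Cut flats.* Send every wall down the tree. Call A ∈ 𝒜_w *cut* at the leaf w if one of its walls reaches w, and likewise for B ∈ ℬ_w. By (i), and since a+b−1 = d and n ≤ R, all the work so far takes Õ(n^ε R^d) expected time.

At each leaf, examine every pair with a cut member. The family 𝒜 has at most n^{a+1} walls, each reaching O(n^ε R^{b−2}) leaves. So the number of pairs with A cut is

O(n^{a+1} · n^ε R^{b−2} · n^{b+ε}R^{1−b}) = O(n^{d+2+2ε}/R) = O(n^{d+1−θ+2ε}).

The same bound holds for pairs with B cut.

*Uncut flats.* At a leaf w, apply (F2) to the O(log n) polynomials on its path. This divides τ_w into Õ(1) cells of constant complexity. Fix one such cell Δ.

For each uncut A ∈ 𝒜_w, create an item for each of the O(1) components Γ of F_A ∩ Δ. No wall of A meets τ_w, so λ_A is constant on Γ. This value is the label of the item, and one counting query finds it. The item is described by the coefficients of A, the vector ξ_A, and the index of Γ. These are at most d²+d reals. Create a second list from ℬ_w in the same way.

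For items (A,Γ) and (B,Γ′), let ψ be the value of φ at the vertex of (A,B), if that vertex exists and x′_{AB} ∈ Γ ∩ Γ′. Otherwise let ψ = ∞. This function has constant complexity. Its complexity depends on ρ, but the description of Δ is shared by all items, so their dimension does not.

Apply Lemma 3.1 with m = O(n^{1+ε}). By (1), every pair with finite ψ gives a vertex whose depth is the label sum. Enter the results in the table. Over all leaves and cells, the expected time is

Õ(n^ε R^{d−1} · n^{(1+ε)(2−δ₀)}) = Õ(n^{d+1−θ+3ε}).

*Correctness.* Let (A,B) determine a vertex. Suppose that A ∈ 𝒜_w, B ∈ ℬ_w, and x′_{AB} ∈ τ_w, as holds at the root. If A or B is sampled at w, the pair is examined. Otherwise (2) puts x′_{AB} in a component of {Q_w ≠ 0}. Both flats meet that component, so the three conditions hold at a child.

If we arrive at a leaf, then either the pair has a cut member and is examined, or it is represented in the call to Lemma 3.1 for the cell containing x′_{AB}. Thus every vertex is accounted for.

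Finally, n^ε R^d = n^{d+δ₀+ε}, so the total expected time is O(n^{d+1−δ₁}) with δ₁ = θ/2. ∎

### 3.2 Exact Height

The arrangement Arr(H,H) need not be simple. We relax its constraints with 2n infinitesimals, setting

H⁺ = {h + η_h : h ∈ H} and H⁻ = {h − η′_h : h ∈ H}.

The offsets are algebraically independent over the normals, so Arr(H⁺,H⁻) is simple. To *round* one of its vertices is to set the infinitesimals to zero.

**Lemma 3.3** *Every vertex of Arr(H⁺,H⁻) rounds to a vertex of Arr(H,H) of at least the same depth. Every vertex z of Arr(H,H) is the rounding of a vertex of Arr(H⁺,H⁻) whose depth is at least that of z.*

**Proof:** The first claim holds because the normals are unchanged and the constraints are closed. For the second, intersect the relaxed versions of the constraints that are tight at z. This polyhedron contains z and its normals span R^{d+1}, so it has a vertex z′. The vertex z′ rounds to z. It therefore also satisfies all constraints that z satisfies strictly. ∎

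Now let φ be finite, continuous, and of constant complexity. Apply Theorem 3.2 to Arr(H⁺,H⁻), take suffix minima over the depths, and round. By Lemma 3.3, this gives for every k a vertex of Arr(H,H) that minimizes φ among the vertices of depth at least n+k.

**Theorem 3.4** *Let H be a set of n non-vertical hyperplanes in R^d, for fixed d ≥ 2. In O(n^{d+1−δ₁}) expected time we can compute, for all k, a shortest vertical segment that meets at least k of them. Dually, the same time suffices to compute, for all k, a shortest slab containing at least k of n given points.*

**Proof:** Suppose first that the gradients of the functions in H do not affinely span R^{d−1}. After one function is subtracted from all of them, they depend on at most d−2 linear coordinates. The problem then lies in a lower dimension. We solve it separately for each k, by [EHM06] or on a line by sorting, in O(n^d log n) total time.

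Otherwise the normals of Arr(H,H) span R^{d+1}, so no face contains a line. The points of depth at least n+k form a union of closed faces on which v−u ≥ 0. Hence the minimum of v−u is attained at a vertex. Take φ = v−u. ∎

### 3.3 Exact Width

**Theorem 3.5** *Let P be a set of n points in R^d, for fixed d ≥ 2. In O(n^{d+1−δ₁}) expected time we can compute, for all k, a narrowest slab containing at least k points of P.*

**Proof:** If P lies in a hyperplane, all widths are zero. Otherwise, write a slab as {p : u ≤ ν·p ≤ v}, and regard it as the vector z = (ν,u,v) ∈ R^{d+2}. The hyperplanes u = ν·p and v = ν·p, for p ∈ P, have only the origin in common. The closed faces of their arrangement are therefore pointed cones.

Let z contain at least k points. Write z as a sum of vectors z_i = (ν_i,u_i,v_i) on the extreme rays of the smallest closed face containing it. Each z_i satisfies every inequality that z does, so v_i ≥ u_i. We have Σ(v_i−u_i) = v−u and Σ|ν_i| ≥ |ν|. Hence some z_i with ν_i ≠ 0 is a slab that contains the same k points and is no wider than z.

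After replacing z_i by (−ν_i,−v_i,−u_i) if necessary, and scaling, some coordinate of ν_i equals 1. With that axis taken as vertical, z_i is a vertex of Arr(H,H), where H is dual to P. So it suffices to try all d axes, using φ = (v−u)/√(1+|x|²). ∎

## 4 A Range of Quantiles

When only s consecutive quantiles are wanted, the relevant vertices lie near one hyperplane of R^{d+1}. We cover them by about (n/s)^d subproblems of size about s, using the sampling method of Clarkson and Shor [CS89].

**Theorem 4.1** *For every d ≥ 2 there are constants δ > 0 and c with the following property. Let H be a set of n non-vertical hyperplanes in R^d. Let d+1 ≤ k₀ ≤ k₁ ≤ n, and suppose that s = k₁−k₀+1 ≥ log^c n. In O(n^d s^{1−δ}) expected time we can compute, for all k ∈ [k₀,k₁], a shortest vertical segment that meets at least k hyperplanes of H. The same holds for shortest slabs of n points.*

**Proof:** As in Theorem 3.4, we may assume that the gradients affinely span R^{d−1}. Compute an optimal segment for k₁, of length t = ℓ_H(k₁), in O(n^d log n) time [EHM06]. This segment is also optimal for every k ≤ k₁ with ℓ_H(k) = t.

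Introduce an infinitesimal ζ, and then the smaller ones that define H⁺ and H⁻. Let G be the set of 2n hyperplanes of Arr(H⁺,H⁻). Depth refers to this arrangement. Let Ω be the halfspace v−u ≤ t−ζ, and let Π be its boundary.

Every point of Ω has depth less than n+k₁. Otherwise, extending it at both ends to undo the relaxation would give a segment shorter than t that meets k₁ hyperplanes of H.

Call a vertex a *target* if it lies in Ω and has depth at least n+k₀. If k ≥ k₀ and ℓ_H(k) < t, then by Lemma 3.3 some target of depth at least n+k rounds to an optimal segment for k. So it suffices to search a set of vertices that includes all targets.

*Vertices near Π.* A point is *L-near* if at most L hyperplanes of G strictly separate it from some point of Π. For L ≥ 2, there are O(n^d L) L-near vertices.

This is trivial for L > n. Otherwise, sample each hyperplane with probability 1/L. With probability Ω(L^{−d−1}), the d+1 hyperplanes through a given L-near vertex are chosen and its separating hyperplanes are not. The vertex then belongs to the zone of Π in the sample. By (F4) that zone has expected complexity O((n/L)^d), which proves the bound.

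*Samples and active cells.* Enclose all vertices in a large simplex, bounded by d+2 auxiliary hyperplanes whose offsets are reciprocals of new infinitesimals. The arrangement remains simple. The auxiliary hyperplanes do not count toward depth, and we work inside this simplex.

Take nested samples G = G₀ ⊇ G₁ ⊇ ⋯, keeping each hyperplane with probability 1/2 at each step. For the last index i = ⌈log₂ n⌉, set G_i = ∅. Add the auxiliary hyperplanes to every sample.

For a closed cell C of the arrangement of G_i, let b(C) be its lexicographically least vertex. Use the bottom-vertex triangulation of C, in which every simplex has b(C) as a vertex. Since C is a simple polytope, the number of simplices is proportional to its number of vertices. Let K(σ) be the list of all hyperplanes that meet the closed simplex σ, and let L_C be the largest list size in C.

With high probability, for all i and all simplices σ at level i,

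|K(σ)| = O(2^i log n) and |K(σ) ∩ G_{i−1}| = O(log n). (4)

Indeed, a hyperplane in K(σ) passes through a vertex of σ or strictly separates two of them. There are O(1) of the first kind, and none of the second kind belongs to G_i. A union bound over pairs of vertices of the full arrangement gives (4). If (4) fails, the algorithm remains correct and takes polynomial expected time, so we may ignore this event.

Call C *active* if it meets Ω and b(C) has depth at least n+k₀−L_C. The depth of any point of C differs from that of b(C) by at most L_C. Hence every cell that contains a target is active.

Let C be active and take z ∈ C ∩ Ω. The depth of z is at least n+k₀−2L_C. Increase its coordinate v until it reaches Π. No constraint becomes violated, and the depth stays below n+k₁. So at most s+2L_C hyperplanes strictly separate the two ends of this motion. It follows that every vertex of C is (s+4L_C)-near.

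If 2^i ≥ s, this quantity is O(2^i log n). A vertex defined by G survives in G_i with probability at most 2^{−i(d+1)}, and O(|G_i|^d) vertices lie on auxiliary hyperplanes. Each vertex belongs to O(1) cells. Thus the active cells at level i have Õ((n/2^i)^d) simplices in expectation.

*Construction.* We decrease i from ⌈log₂ n⌉ to ⌈log₂ s⌉, discarding inactive cells. With each remaining cell C we keep its triangulation, its lists, and the depth of b(C). We refine C from level i to level i−1 in three steps.

1. For each simplex σ of C, try all (d+1)-tuples in K(σ) ∩ G_{i−1}. This finds every vertex w of the finer arrangement in C, together with an old simplex σ_w that contains it.

2. Sort these vertices along the lines through them to obtain the edges in C. The hyperplanes through a vertex form 2^{d+1} orthants, each a corner of one cell. Following edges groups the corners inside C into cells. In each cell, grouping vertices by subsets of their defining hyperplanes gives the faces, and hence the triangulation.

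3. For each new simplex σ′, obtain K(σ′) by filtering the lists K(σ_w) of its vertices w. This suffices because a hyperplane that misses every σ_w has all these vertices strictly on the same side as b(C). The depth of w follows from the depth of b(C) and the list K(σ_w).

By (4), this costs Õ(2^i) per old simplex. The whole construction takes Õ(n^d) expected time.

*Subproblems.* We end with an expected Õ((n/s)^d) simplices that cover all targets, each with a list of size Õ(s). Inside such a simplex σ, every vertex is defined by K(σ), and the other constraints add a known constant to the depth.

Apply Theorem 3.2 to the constraints in K(σ), with φ = v−u on σ and φ = ∞ elsewhere. Merge the results by depth and take suffix minima. For each k, return the shorter of the rounded result for depth at least n+k, if there is one, and the segment for k₁.

The total expected time is O(n^d s^{1−δ₁} log^{c₁} n) for a constant c₁ ≥ 1. The theorem follows with δ = δ₁/2 and c = 2c₁/δ₁. ∎

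## References

[AAEZ21] P. K. Agarwal, B. Aronov, E. Ezra, and J. Zahl. Efficient algorithm for generalized polynomial partitioning and its applications. *SIAM J. Comput.*, 50, 2021.

[AV26] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[BCR98] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[Ber05] T. Bernholt. Computing the least median of squares estimator in time O(n^d). In *Proc. ICCSA*, 2005.

[BPR06] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[Cha05] T. M. Chan. Low-dimensional linear programming with violations. *SIAM J. Comput.*, 34, 2005.

[Cha10] T. M. Chan. More algorithms for all-pairs shortest paths in weighted graphs. *SIAM J. Comput.*, 39, 2010.

[Cla87] K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete Comput. Geom.*, 2, 1987.

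[CMWW19] M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk. On problems equivalent to (min,+)-convolution. *ACM Trans. Algorithms*, 15, 2019.

[Col75] G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In *Automata Theory and Formal Languages*, LNCS 33, 1975.

[CS89] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.

[CVX22] T. M. Chan, V. Vassilevska Williams, and Y. Xu. Hardness for triangle problems under even more believable hypotheses: reductions from real APSP, real 3SUM, and OV. In *Proc. STOC*, 2022.

[EHM06] J. Erickson, S. Har-Peled, and D. M. Mount. On the least median square problem. *Discrete Comput. Geom.*, 36:593–607, 2006.

[EOS86] H. Edelsbrunner, J. O'Rourke, and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.*, 15, 1986.

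[ES90] H. Edelsbrunner and D. L. Souvaine. Computing least median of squares regression lines and guided topological sweep. *J. Amer. Statist. Assoc.*, 85, 1990.

[ESS93] H. Edelsbrunner, R. Seidel, and M. Sharir. On the zone theorem for hyperplane arrangements. *SIAM J. Comput.*, 22, 1993.

[Gut15] L. Guth. Polynomial partitioning for a set of varieties. *Math. Proc. Cambridge Philos. Soc.*, 159, 2015.

[LMP98] K.-M. Lee, P. Meer, and R.-H. Park. Robust adaptive segmentation of range images. *IEEE Trans. Pattern Anal. Mach. Intell.*, 20, 1998.

[Mat91] J. Matoušek. Computing dominances in E^n. *Inform. Process. Lett.*, 38, 1991.

[Mat95] J. Matoušek. On geometric optimization with few violated constraints. *Discrete Comput. Geom.*, 14, 1995.

[Rou84] P. J. Rousseeuw. Least median of squares regression. *J. Amer. Statist. Assoc.*, 79, 1984.

[Sei95] R. Seidel. On the all-pairs-shortest-path problem in unweighted undirected graphs. *J. Comput. System Sci.*, 51, 1995.

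[VC71] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 1971.

[War68] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

## A Proof of the Convolution Lemma

**Proof of Lemma 3.1:** Let g = ⌈m^μ⌉, where μ > 0 is chosen below and depends only on e. We may assume that m is large.

*Blocks and chains.* Split the label range into intervals of g consecutive integers. In each list, split the items of each interval into blocks of at most g. Add dummy items so that every block has exactly 2g items, including one dummy for each label of its interval. A pair that contains a dummy has ψ = ∞. After adding dummy blocks, both lists have the same number N = Θ(m/g) of blocks. We treat the label and a dummy flag as two more coordinates of an item.

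In a pair of blocks (I,J), a *position* p = (i,j) names the ith item of I and the jth item of J. Write p′ ≺ p if the two positions have the same label sum and p′ has smaller ψ, with ties broken by a fixed order on positions. The 4g² positions form 2g−1 chains, and the dummies supply one member of each. It suffices to find the least element of every chain, since these can be merged in O(N²g) time.

*Comparisons as matrix products.* Fix positions p and p′. Let M_{p,p′}[I,J] be 1 if p′ ≺ p in (I,J), and 0 otherwise. The two relevant items of I form a point w_I ∈ R^{2e+4}. By quantifier elimination, M_{p,p′}[I,J] is determined by the signs at w_I of O(1) polynomials of constant degree whose coefficients do not depend on I. Say that J *crosses* a cell if one of its polynomials is not of constant sign there.

Sample Θ(g⁵ log m) blocks J and apply (F2) to their polynomials. For large m, the number of cells and the construction time are at most g^K, where K depends only on e. No sampled block crosses any of these cells. Only polynomially many cells can ever arise, so with high probability each cell is crossed by at most N/g⁵ blocks. In O(Ng^K) time, locate every w_I and test every block J against every cell.

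Let X_{p,p′} be the 0/1 matrix whose row I marks the cell containing w_I. Let Y_{p,p′} have a row for each cell and a column for each J. Its entry is the outcome of the comparison on that cell if J does not cross it, and 0 otherwise.

Call (I,J) *bad* if, for some p and p′, the block J crosses the cell containing w_I, and *good* otherwise. With high probability there are at most 16g⁴ · N²/g⁵ bad pairs. We list them and solve them directly, in O(N²g) total time. On good pairs, M_{p,p′} agrees with X_{p,p′}Y_{p,p′}.

Now let f assign an integer in [0,4g²] to each position. Place the matrices X_{p,p′}, for all p′, side by side to form X_p. Stack the matrices f(p′)Y_{p,p′} to form Y_{p,f}. For a good pair (I,J),

(X_p Y_{p,f})[I,J] = Σ_{p′ ≺ p} f(p′). (5)

Pad the inner dimension to D = 4g^{K+2}. Choose μ = 1/(20(K+4)). Then D ≤ N^{0.1}, and the matrices for all p can be built in O(Ng^{K+4}) = O(N²) time.

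Apply (F5) with q = 1/(2K+4). The resulting γ depends only on e, and we may assume γ ≤ 1/2. For one weight function f, preprocessing for all 4g² positions p takes O(N²g^{2−γ}) time. Each sum (5) then takes O(√g) time.

*Descending the chains.* Keep a current position p in every chain of every good pair, and let W = {p′ : p′ ≺ p}. We proceed in rounds.

In each round, for every t = 0, …, ⌈log₂ 4g²⌉, draw Θ(log m) fresh random sets S of positions, including each position independently with probability 2^{−t}. The sets are shared by all chains. For each S use two weight functions: the indicator of S, and that indicator times the serial number of the position. By (5), every chain learns |W ∩ S|. When this number is 1, the chain also learns the element.

The case t = 0 gives |W|. If W is empty, p is certified to be least. Otherwise, with high probability some S has |W ∩ S| = 1, and we replace p by the element given by the first such S. By symmetry this element is uniform in W, so |W| at least halves with probability at least 1/2. All chains therefore finish after O(log m) rounds in expectation, and the answers are always correct.

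A round uses O(log² m) weight functions and makes O(N²g) queries with each. The total expected time is

Õ(N²g^{2−γ} + N²g^{3/2}) = Õ(m²/g^γ).

The lemma follows with δ₀ = μγ/2. ∎
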